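\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The worst case of Poisson approximation for Bernoulli sums\\ in the Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
\cite{light} used a Jensen-type inequality to bound the Wasserstein distance between a sum of $n$ independent Bernoulli variables and the Poisson law with the same mean $\lambda$. His bound depends on $n$ and on the sum $s$ of the squared success probabilities. We find the best possible bound of this kind for all $0<s\leq n$. It does not depend on $n$, it is not monotone in $s$, and it is attained by one of two explicit examples. For every $\lambda>0$ we also find the smallest $C(\lambda)$ for which the distance is always at most $C(\lambda)s$. Finally, we show that the distance always lies between $e^{-1}s/\sqrt{\lceil\lambda\rceil}$ and $\sqrt{2/\pi}\,s/\sqrt{\lambda}$, and that neither constant can be improved.
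\end{quote}

\noindent{\small Keywords: Poisson approximation, Wasserstein distance, Bernoulli sums, extremal problems, best constants.}

\section{Introduction}

Let $S$ be a sum of independent Bernoulli variables with success probabilities $p=(p_1,\ldots,p_n)$. Write $\lambda=\sum p_i$ and $\lambda_2=\sum p_i^2$, and let $D(p)$ be the Wasserstein distance between the law of $S$ and the Poisson law with mean $\lambda$. For one summand the distance equals $2(p_1-1+e^{-p_1})$. \citet[Theorem 4]{light} adds these distances and applies his Jensen-type inequality to the sum. The result is
\begin{equation}\label{eq:light}
D(p)\leq L(n,\lambda_2),\qquad L(n,s):=2n\left(\sqrt{s/n}-1+e^{-\sqrt{s/n}}\right),
\end{equation}
which sharpens the bound $D(p)\leq\lambda_2$ of \cite{boutsikas}. The Jensen step is exact when the $p_i$ are equal. Adding the distances is wasteful, however, because each summand smooths the errors of the others. How small can a bound be if, like (\ref{eq:light}), it uses only $n$ and $\lambda_2$?

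Our main result answers this question exactly. Given $\lambda_2=s$, the largest distance is attained with only $\lceil s\rceil$ nonzero probabilities, and either these are all equal or all but one of them equal $1$. The first example is worse just below each positive integer value of $s$, and the second is worse just above it. It follows that (\ref{eq:light}) is optimal only when $n=1$.

The tools behind this result have three further applications. The first is a lower bound on $D(p)$ that holds for every $p$ and has the best factor at every integer mean. The second is the exact value, for every $\lambda$, of the best factor in the bound $D(p)\leq C(\lambda)\lambda_2$. The third is the best constant in $D(p)\leq c\lambda_2/\sqrt{\lambda}$. The smallest earlier value known to us is $1.064$, which follows from \cite{liao}. We show that the best value is $\sqrt{2/\pi}\approx0.798$.

Section 2 develops the tools and states the main theorem. Section 3 contains the applications, each with a comparison to earlier work. Section 4 is a summary, and the two longer proofs are in the Appendix.

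\section{The extremal Bernoulli sums}\label{sec:main}

For $p\in[0,1]^n$ let $X_1,\ldots,X_n$ be independent with $\PP(X_i=1)=1-\PP(X_i=0)=p_i$, and let $S=\sum X_i$. Superscripts mark omitted summands, so $S^{i}=S-X_i$ and $S^{ij}=S-X_i-X_j$. Let $Z_x$ be a Poisson variable with mean $x$. The Wasserstein distance is the infimum of $\E|S-Z_\lambda|$ over all couplings, and it equals
\[
D(p)=\sum_{k\geq1}|\PP(S\geq k)-\PP(Z_\lambda\geq k)|.
\]
For integers $k\geq0$ put
\[
q_k(x)=\frac{e^{-x}x^k}{k!},\qquad \kappa_k=q_k(k)=\max_{x\geq0}q_k(x),\qquad F_k(x)=\E(Z_x-k)_+,\qquad H_k(x)=\E(k-Z_x)_+.
\]
Let $k\geq1$. Then $q_{k-1}(k)=\kappa_k$ and $\kappa_{k+1}/\kappa_k=e^{-1}(1+1/k)^k$. Hence $\kappa_k$ decreases, while $\sqrt{k}\,\kappa_k$ increases strictly from $1/e$ to its Stirling limit $1/\sqrt{2\pi}$. The function $F_k$ is increasing, $H_k$ is decreasing, and
\begin{gather}
F_k'(x)=\PP(Z_x\geq k)=F_{k-1}(x)-F_k(x),\qquad F_k''(x)=q_{k-1}(x),\label{eq:Fder}\\
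F_k(x)=xq_k(x)-(k-x)\PP(Z_x>k),\qquad H_k(x)=xq_{k-1}(x)-(x-k)\PP(Z_x<k).\label{eq:FH}
\end{gather}
In particular $F_k(k)=H_k(k)=k\kappa_k$.

Let $Y_{N,a}$ be binomial with parameters $N$ and $a$, and let $b(j;N,a)=\PP(Y_{N,a}=j)$. This probability increases in $a$ on $[0,j/N]$. For $0<a<1$ and $0\leq j\leq N+1$,
\begin{equation}\label{eq:sign}
b(j;N,a)-b(j-1;N,a)\ \text{ has the sign of }\ (N+1)a-j.
\end{equation}

We use three classical facts about a finite sum $W$ of independent Bernoulli variables with mean $x$ and probabilities $w_j=\PP(W=j)$.
\begin{itemize}
\item[(H)] For an integer $k$, we have $\PP(W\geq k)\geq\PP(Z_x\geq k)$ if $k\leq x$, and $\PP(W\geq k)\leq\PP(Z_x\geq k)$ if $k\geq x+1$. \citet[Theorem 4]{hoeffding} proves this for $N$ summands with $Y_{N,x/N}$ in place of $Z_x$. One then adds zero summands and lets $N\to\infty$.
\item[(D)] If $x$ is an integer, then $w_x=\max_jw_j$ \citep{darroch}.
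\item[(N)] The support of $W$ is an interval of integers, and $w_j^2>w_{j-1}w_{j+1}$ whenever $w_j>0$. This follows from Newton's inequalities.
\end{itemize}

Our proofs work with the quantities
\[
G_k(p):=F_k(\lambda)-\E(S-k)_+=H_k(\lambda)-\E(k-S)_+,\qquad
\delta_k:=G_k-G_{k-1}=\PP(S\geq k)-\PP(Z_\lambda\geq k).
\]
Their link with the Wasserstein distance is a direct consequence of Hoeffding's theorem.

\begin{lemma}\label{lem:max}
For every $p$ we have $D(p)=2\max_{k\geq0}G_k(p)=2\max\{G_{\lfloor\lambda\rfloor}(p),G_{\lceil\lambda\rceil}(p)\}$.
\end{lemma}

\begin{proof}
By (H), $G_k$ is nondecreasing for $k\leq\lfloor\lambda\rfloor$ and nonincreasing for $k\geq\lceil\lambda\rceil$. Also $G_0=0$ and $G_k\to0$. So the total variation $\sum_k|\delta_k|=D(p)$ of this sequence is twice its maximum.
\end{proof}

A \emph{transfer} between $i$ and $j$ is a change of $p_i$ and $p_j$ that preserves $p_i+p_j$. For an integer $N\geq\lambda>0$, let $u_N$ be the vector with $N$ coordinates equal to $\lambda/N$.

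\begin{lemma}\label{lem:id}
Let $k\geq1$ and $i\neq j$.

(i) We have $\partial_iG_k=\PP(Z_\lambda\geq k)-\PP(S^i\geq k)=p_i\PP(S^i=k-1)-\delta_k$ and
\[
\partial_iG_k-\partial_jG_k=(p_i-p_j)\PP(S^{ij}=k-1).
\]

(ii) Under a transfer between $i$ and $j$, the change in $G_k$ is $\frac12\PP(S^{ij}=k-1)$ times the change in $\lambda_2$.

(iii) Put $a_l(v)=\lambda(l+v)/(l(l+1))$. Then
\begin{equation}\label{eq:series}
G_k(u_N)=\lambda^2\sum_{l\geq N}\frac{1}{l(l+1)}\int_0^1v\,b(k-1;l-1,a_l(v))\,dv .
\end{equation}
In particular $G_k(u_N)\leq\lambda^2/(2N)$, and $\delta_k(u_N)<0$ if $\lambda<k-1$ and $N\geq k$.
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{eq:Fder}) by conditioning on $X_i$ and $X_j$. For (ii), the same conditioning shows that $\E(S-k)_+$ equals $p_ip_j\PP(S^{ij}=k-1)$ plus a function of $p_i+p_j$ and the other coordinates. A transfer preserves $\lambda_2+2p_ip_j$, and (ii) follows.

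For (iii), consider the vector with $l$ coordinates equal to $a$ and one equal to $\lambda-la$. As $a$ runs from $a_l(0)$ to $a_l(1)$, it moves from $u_{l+1}$ to $(u_l,0)$. By (i), the derivative of $G_k$ in $a$ is $l((l+1)a-\lambda)\,b(k-1;l-1,a)$. Substituting $a=a_l(v)$ shows that the $l$th term of (\ref{eq:series}) equals $G_k(u_l)-G_k(u_{l+1})$. Since $G_k(u_l)\to0$ by the Poisson limit theorem, (\ref{eq:series}) follows. The upper bound uses $b\leq1$. The last assertion follows from (\ref{eq:series}) and (\ref{eq:sign}), because $la_l(v)\leq\lambda<k-1$.\footnote{This strict comparison of binomial and Poisson tails is due to \cite{anderson}.}
\end{proof}

The first assertion of the next lemma is the reduction used by \cite{hoeffding}. See \cite{baillon} for another best constant obtained by reducing to special Bernoulli sums.

\begin{lemma}\label{lem:shape}
Let $k\geq1$ and $\mu>0$, and let $U$ be a relatively open subset of $\{p\in[0,1]^n:\sum p_i=\lambda\}$. Suppose that $p$ maximizes $G_k-\mu\lambda_2/2$ on $U$ and has the largest $\lambda_2$ among the maximizers. Then the coordinates of $p$ that lie in $(0,1)$ are equal. If there are at least two of them, then $\lambda>k$ if some coordinate is $1$, and $\lambda<k$ if some coordinate is $0$.
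\end{lemma}

\begin{proof}
If $p_i\neq p_j$ lie in $(0,1)$, small transfers between $i$ and $j$ can both raise and lower $\lambda_2$. By Lemma \ref{lem:id}(ii) the objective is affine in $\lambda_2$ along these transfers, so it is constant along them. This contradicts the choice of $p$.

Now let $p$ have $r$ coordinates equal to $1$ and $l\geq2$ coordinates equal to $a\in(0,1)$, among them $p_i$ and $p_j$. Put $w_m=\PP(S^{ij}=m)=b(m-r;l-2,a)$. A transfer between $i$ and $j$ raises $\lambda_2$, so $w_{k-1}\leq\mu$.

A small transfer between $i$ and a coordinate equal to $1$ lowers $\lambda_2$. If such a coordinate exists, we therefore have $(1-a)w_k+aw_{k-1}\geq\mu$. Hence $w_k\geq\mu\geq w_{k-1}$, and (\ref{eq:sign}) gives $(l-1)a\geq k-r$. Thus $\lambda=r+la>k$.

In the same way, a coordinate equal to $0$ gives $(1-a)w_{k-1}+aw_{k-2}\geq\mu$. Hence $w_{k-2}\geq\mu\geq w_{k-1}$, and (\ref{eq:sign}) gives $(l-1)a\leq k-1-r$. Thus $\lambda<k$.
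\end{proof}

We can now state the optimal form of (\ref{eq:light}). Its proof is in the Appendix.

\begin{theorem}\label{thm:main}
Let $0<s\leq n$ and $K=\lceil s\rceil$. Put
\[
A(s)=F_K\big(\sqrt{Ks}\big),\qquad B(s)=H_{K-1}\big(K-1+\sqrt{s-K+1}\big).
\]
Then
\begin{equation}\label{eq:main}
\max\Big\{D(p):\ p\in[0,1]^n,\ \sum_{i=1}^np_i^2=s\Big\}=M(s):=2\max\{A(s),B(s)\}.
\end{equation}
The maximum is attained by a vector with $K$ nonzero coordinates. These are $(\sqrt{s/K},\ldots,\sqrt{s/K})$ if $A(s)\geq B(s)$, and $(1,\ldots,1,\sqrt{s-K+1})$ otherwise.
\end{theorem}

\begin{remark}
(i) We have $L(n,s)=2nF_1(\sqrt{s/n})$, and $F_1(x)/x^2=\int_0^1(1-t)e^{-tx}dt$ is strictly decreasing. So $L(n,s)$ is strictly increasing in $n$ and is at least $2s/e$. For $s\leq1$ the theorem gives $M(s)=L(1,s)$. For $s>1$, (\ref{eq:FH}) gives
\begin{equation}\label{eq:AB}
A(s)\leq s\,q_{K-1}\big(\sqrt{Ks}\big)<s/e,\qquad B(s)\leq(K-1)\kappa_{K-1}<s/e .
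\end{equation}
Thus $M(s)<L(n,s)$ whenever $n\geq2$. For example, $M(100)\approx7.97$, whereas $L(n,100)>73$.

(ii) Let $m\geq1$ be an integer. Then $M(m)=2A(m)=2m\kappa_m>2B(m)$, so the first example is extremal just below $m$. On $(m,m+1]$ the function $B$ decreases strictly from $m\kappa_m$, and by (\ref{eq:AB}) the limit of $A(s)$ as $s\downarrow m$ is smaller than $m\kappa_m$. So just above $m$ the second example is extremal and $M$ decreases. For example, $M(1)\approx0.736$ and $M(1.1)\approx0.547$.
\end{remark}

Lemma \ref{lem:shape} leads to binomial laws and, in the limit, to shifted Poisson laws. The following proposition compares the members of these two families. It is also proved in the Appendix.

\begin{proposition}\label{prop:mono}
(i) Let $k\geq1$ be an integer and let $k-1\leq x\leq k$. Then
\[
R_N(x):=\frac{N}{N-k}\,\E(Y_{N,x/N}-k)_+
\]
is nonincreasing in the integer $N>k$. In particular it is at least its limit $F_k(x)$.

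(ii) For $0\leq t\leq1$, the ratio $H_i(i+t)/i$ is nonincreasing in the integer $i\geq1$.
\end{proposition}

\section{Applications}

\subsection{A lower bound for every Bernoulli sum}

Theorem \ref{thm:main} limits the bounds that depend only on $n$ and $\lambda_2$. A lower bound on $D(p)$ that holds for all $p$ limits every possible bound. \cite{deheuvels} showed that $D(p)$ is close to $\lambda_2\max_jq_j(\lambda)$ when $\lambda_2/\lambda$ is small; see \citet[Section 6.3]{zacharovas} for their error estimate. The next theorem needs no smallness assumption. Its proof does not use Theorem \ref{thm:main}.

\begin{theorem}\label{thm:lower}
For every $n$ and every nonzero $p\in[0,1]^n$ we have
\[
D(p)\geq\kappa_{\lceil\lambda\rceil}\,\lambda_2 .
\]
If $\lambda$ is an integer, then $\kappa_\lambda$ is the infimum of $D(p)/\lambda_2$ over all $n$ and all $p$ with sum $\lambda$.
\end{theorem}

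\begin{proof}
Let $k=\lceil\lambda\rceil$. For $0\leq t\leq1$ put $p_i(t)=(p_i-t)_+$ and $\nu(t)=k-\sum_ip_i(t)$. Let $W_t$ be the sum of independent Bernoulli variables with means $p_i(t)$ and an independent Poisson variable with mean $\nu(t)$. Then $W_t$ has mean $k$, and $W_1$ is Poisson. Put $g(t)=\E(W_t-k)_+=\frac12\E|W_t-k|$. The laws of $W_0$ and $W_1$ are obtained by adding the same independent Poisson variable to $S$ and to $Z_\lambda$. Hence
\[
2(g(1)-g(0))\leq D(p).
\]
Except at finitely many $t$,
\begin{align*}
g'(t)&=\sum_{i:\,p_i>t}\left[\PP(W_t\geq k)-\PP(W_t^i\geq k)\right]=\sum_ip_i(t)\PP(W_t^i=k-1)\\
&=k\PP(W_t=k)-\nu(t)\PP(W_t=k-1).
\end{align*}
The last equality comes from expanding $\E[W_t1_{\{W_t=k\}}]$ over the summands of $W_t$.

Facts (H) and (D) apply to $W_t$, since it is a limit in law of Bernoulli sums with mean $k$. They give $\PP(W_t=k)\geq\kappa_k$ and $\PP(W_t=k-1)\leq\PP(W_t=k)$. Therefore
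\[
g'(t)\geq(k-\nu(t))\kappa_k=\kappa_k\sum_i(p_i-t)_+ .
\]
Integrating gives $g(1)-g(0)\geq\kappa_k\lambda_2/2$, which proves the bound.

If $\lambda=k$, then Lemma \ref{lem:max} and (\ref{eq:series}) give $D(u_N)/\lambda_2(u_N)=2NG_k(u_N)/k^2\to q_{k-1}(k)=\kappa_k$.
\end{proof}

\subsection{The best factor for a given mean}

The Stein--Chen method gives bounds of the form $D(p)\leq c(\lambda)\lambda_2$, where $c(\lambda)$ bounds the differences of the solutions of the Stein equation \citep{barbour,liao}. We now find the smallest factor that any method can give.

\begin{theorem}\label{thm:factor}
Let $\lambda>0$. The supremum of $D(p)/\lambda_2$ over all $n$ and all $p\in[0,1]^n$ with sum $\lambda$ equals
\begin{equation}\label{eq:C}
C(\lambda):=2\max\left\{\frac{\lceil\lambda\rceil}{\lambda^2}\,F_{\lceil\lambda\rceil}(\lambda),\ \frac{1}{\lfloor\lambda\rfloor}\,H_{\lfloor\lambda\rfloor}(\lambda)\right\},
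\end{equation}
where the second term is omitted if $\lambda<1$.
\end{theorem}

\begin{remark}
For $\lambda\leq1$ we get $C(\lambda)=2(e^{-\lambda}+\lambda-1)/\lambda^2$. This is the Stein factor computed by \citet[Remark 2.1]{liao}, so the theorem is new only for $\lambda>1$. For an integer $\lambda$, Theorems \ref{thm:lower} and \ref{thm:factor} together give
\[
\kappa_\lambda\lambda_2\leq D(p)\leq2\kappa_\lambda\lambda_2,
\]
and both factors are best possible.
\end{remark}

\begin{proof}
By Lemma \ref{lem:max} it is enough to find the supremum of $G_k/\lambda_2$ for $k=\lceil\lambda\rceil$ and for $k=\lfloor\lambda\rfloor\geq1$. In each case let $\mu/2$ be the corresponding term inside the braces in (\ref{eq:C}). For $n\geq\lambda$, let $p$ maximize $\Psi=G_k-\mu\lambda_2/2$ over the vectors in $[0,1]^n$ with sum $\lambda$, and let it have the largest $\lambda_2$ among the maximizers. We show that $\Psi(p)\leq0$.

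First let $k=\lceil\lambda\rceil$. If at most one coordinate of $p$ lies in $(0,1)$, then $p$ has $k$ nonzero coordinates. So $\lambda_2\geq\lambda^2/k$, and $G_k\leq F_k(\lambda)\leq\mu\lambda_2/2$. Otherwise Lemma \ref{lem:shape} shows that no coordinate is $1$, and that the nonzero coordinates form $u_N$ for some $N\geq k$. Then
\[
G_k(p)=F_k(\lambda)-\E(Y_{N,\lambda/N}-k)_+\leq\frac kNF_k(\lambda)=\frac{\mu\lambda_2}{2}.
\]
For $N>k$ this is Proposition \ref{prop:mono}(i). For $N=k$ it is an equality, so $u_k$ attains the ratio $\mu/2$.

Now let $k=\lfloor\lambda\rfloor\geq1$. If at most one coordinate lies in $(0,1)$, then $k$ coordinates equal $1$. So $\lambda_2\geq k$, and $G_k\leq H_k(\lambda)\leq\mu\lambda_2/2$. Otherwise Lemma \ref{lem:shape} shows that no coordinate is $0$. Hence, for some $r\in\{0,\ldots,k\}$, the vector $p$ has $r$ coordinates equal to $1$ and $n-r$ coordinates equal to $(\lambda-r)/(n-r)$. For each fixed $r$, as $n\to\infty$ the value of $\Psi$ at this vector tends to
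\[
\frac{k-r}{k}H_k(\lambda)-H_{k-r}(\lambda-r).
\]
This limit is zero for $r=k$, and it is nonpositive for $r<k$ by Proposition \ref{prop:mono}(ii). So the maximum of $\Psi$ has a nonpositive upper limit as $n\to\infty$. That maximum is nondecreasing in $n$, so it is nonpositive for every $n$. Finally, the vectors with $r=k$ have $G_k=H_k(\lambda)$ and $\lambda_2\to k$, so their ratios $G_k/\lambda_2$ tend to $\mu/2$.
\end{proof}

\subsection{The best absolute constants}

\cite{barbour} proved that $D(p)\leq c\lambda_2/\sqrt\lambda$ with $c=\frac43\sqrt{2/e}\approx1.144$, and \citet[Open problem 2.1]{novak} asked for a better constant. The Stein factors of \citet[Remarks 1.6 and 2.1]{liao} give $c=1.064$. Bounds with a smaller leading constant were obtained by \cite{roos} and \cite{zacharovas}. They remain preferable when $\lambda_2/\lambda$ is small, but they diverge as this ratio tends to $1$.

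\begin{corollary}\label{cor:const}
For every $n$ and every nonzero $p\in[0,1]^n$ we have
\[
\frac1e\,\frac{\lambda_2}{\sqrt{\lceil\lambda\rceil}}\leq D(p)<\sqrt{\frac2\pi}\,\frac{\lambda_2}{\sqrt\lambda}.
\]
Neither constant can be improved.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem \ref{thm:lower} and $\sqrt k\,\kappa_k\geq1/e$. The case $\lambda=1$ of that theorem shows that $1/e$ is best possible.

For the upper bound we estimate the two terms in (\ref{eq:C}). If $\lambda\geq k\geq1$, then (\ref{eq:FH}) gives $H_k(\lambda)\leq kq_{k-1}(\lambda)$. Since $\sqrt x\,q_{k-1}(x)$ decreases for $x\geq k$, we get $\sqrt\lambda\,H_k(\lambda)/k\leq\sqrt k\,\kappa_k$.

If $0<x\leq k$, then (\ref{eq:FH}) gives $F_k(x)\leq xq_k(x)=(k+1)q_{k+1}(x)\leq2k\PP(Z_x>k)$. Hence
\[
xF_k'(x)=F_k(x)+k\PP(Z_x>k)\geq\tfrac32F_k(x).
\]
So $F_k(x)/x^{3/2}$ is nondecreasing on $(0,k]$, and $kF_k(\lambda)/\lambda^{3/2}\leq\sqrt k\,\kappa_k$ for $\lambda\leq k$.

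Since $\sqrt k\,\kappa_k<1/\sqrt{2\pi}$, these estimates give $\sqrt\lambda\,C(\lambda)<\sqrt{2/\pi}$. The constant is best possible because $\sqrt k\,C(k)=2\sqrt k\,\kappa_k\to\sqrt{2/\pi}$.
\end{proof}

\begin{remark}
Since $\lambda\geq\lambda_2$, the corollary gives $M(s)<\sqrt{2s/\pi}$. Also $A(s)\geq K\kappa_K-1$, because $F_K'\leq1$. Hence $M(s)\sim\sqrt{2s/\pi}$ as $s\to\infty$, while the bound (\ref{eq:light}) grows linearly in $s$.
\end{remark}

\section{Summary}

For sums of independent Bernoulli variables we found the largest Wasserstein distance to the Poisson law with the same mean when $\sum p_i^2$ is given. This is the optimal form of Light's bound. We also found the best upper factor for each mean and the best lower factor for each integer mean. We did not determine the best lower factor at a non-integer mean $\lambda$. By Theorem \ref{thm:lower} and (\ref{eq:series}), it lies between $\kappa_{\lceil\lambda\rceil}$ and $q_{\lfloor\lambda\rfloor}(\lambda)$.

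\section{Appendix}

For integers $m\geq1$ and $d\geq2$, direct substitution gives
\begin{equation}\label{eq:bin}
b\left(m;m+d,\frac m{m+d}\right)=\frac{\kappa_m\kappa_d}{\kappa_{m+d}},\qquad
b\left(m;m+d-2,\frac m{m+d}\right)=\frac{1-1/d}{1-1/(m+d)}\cdot\frac{\kappa_m\kappa_d}{\kappa_{m+d}}.
\end{equation}

\begin{lemma}\label{lem:num}
If $m\geq1$ and $N\geq m+2$ are integers, then $b(m;N-2,m/N)>\kappa_{m+1}$.
\end{lemma}

\begin{proof}
Put $d=N-m$ and $h_l=(1-1/l)\kappa_l$. By (\ref{eq:bin}) the left side equals $\kappa_mh_d/h_N$, so it is enough to have $h_N\leq h_d$. For $l\geq3$,
\[
l\log\frac{h_{l+1}}{h_l}=l\left[\log\frac{l^2}{l^2-1}+l\log\Big(1+\frac1l\Big)-1\right]\leq\frac l{l^2-1}+\frac1{3l}-\frac12\leq\frac38+\frac19-\frac12<0 .
\]
Also $h_6=54e^{-6}<e^{-2}=h_2$. This leaves only $d=2$ with $m=1,2,3$. In these cases the left side equals $1/3$, $1/4$ and $27/125$, while $\kappa_2<0.28$, $\kappa_3<0.23$ and $\kappa_4<0.2$.
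\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first example has $S\leq K$, so $G_K=A(s)$. The second has $S\geq K-1$, so $G_{K-1}=B(s)$. By Lemma \ref{lem:max} it remains to show that $G_k(p)\leq M(s)/2$ for all $k$ whenever $\lambda_2(p)=s$. We may assume that $K-1<s<K$, since the case $s=K$ follows by applying the result to $tp$ and letting $t\uparrow1$.

\medskip\noindent\emph{Step 1: two elementary cases.} Let $\lambda_2(p)=s$. By convexity $s\leq\lfloor\lambda\rfloor+(\lambda-\lfloor\lambda\rfloor)^2$, and the right side is strictly increasing in $\lambda$. So $\lambda\geq K-1+\sqrt{s-K+1}$, and
\begin{equation}\label{eq:low}
G_k(p)\leq H_{K-1}(\lambda)\leq B(s)\qquad\text{for }k\leq K-1 .
\end{equation}
If $p$ has at most $K$ nonzero coordinates, then $\lambda\leq\sqrt{Ks}$, and
\begin{equation}\label{eq:few}
G_k(p)\leq F_K(\lambda)\leq A(s)\qquad\text{for }k\geq K .
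\end{equation}
In particular the first example has $D(p)\leq M(s)$. Its mean is at most $K$, so Theorem \ref{thm:lower} gives
\[
V:=\tfrac12\left(M(s)-\kappa_Ks\right)\geq0 .
\]

\medskip\noindent\emph{Step 2: reduction to $k=K$.} Put $\Phi_k=G_k-\kappa_K\lambda_2/2$. In view of (\ref{eq:low}), the theorem follows from the claim that
\begin{equation}\label{eq:claim}
\Phi_k(p)\leq V\quad\text{for all }k\geq K\text{ and all vectors }p\text{, of any length, with }\lambda_2(p)\leq s .
\end{equation}
Write $p=(t,p')$, and let $x$ be the sum of $p'$. Conditioning on $X_1$ and using (\ref{eq:Fder}) gives
\[
G_k(p)=tG_{k-1}(p')+(1-t)G_k(p')+\left[F_k(x+t)-F_k(x)-tF_k'(x)\right].
\]
If $k>K$, then $F_k''\leq\kappa_{k-1}\leq\kappa_K$, so the bracket is at most $\kappa_Kt^2/2$. Hence
\[
\Phi_k(p)\leq t\Phi_{k-1}(p')+(1-t)\Phi_k(p').
\]
The empty vector has $\Phi_k=0\leq V$. By induction on the length of $p$, it is therefore enough to prove (\ref{eq:claim}) for $k=K$.

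\medskip\noindent\emph{Step 3: an extremal counterexample.} Suppose that $\varepsilon:=\Phi_K(p^0)>V$ for some $p^0$ with $\lambda_2(p^0)\leq s$. By Lemma \ref{lem:id}(iii), a constant vector of length $n$ and sum $\lambda$ has $G_K\leq\min\{\lambda^2/(2n),H_K(\lambda)\}$. Since $H_K(\lambda)\to0$ as $\lambda\to\infty$, this is less than $\varepsilon$ for all $\lambda$ once $n$ is large. Fix such an $n$, larger than $K$ and than the length of $p^0$.

Let $p$ maximize $\Phi_K$ on $\{p\in[0,1]^n:\lambda_2(p)\leq s\}$, with the largest $\lambda_2$ among the maximizers. Then $\Phi_K(p)\geq\varepsilon$, so $p$ is not constant. Let $N$ be the number of its nonzero coordinates, and let $I=\{i:0<p_i<1\}$. At most $K-1$ coordinates equal $1$, so $|I|\geq2$ whenever $N>K$.

If $\lambda_2(p)=s$, then $I\neq\emptyset$ because $s$ is not an integer. So the gradients of the binding constraints are always linearly independent. The Karush--Kuhn--Tucker conditions give a number $\mu\geq\kappa_K$, equal to $\kappa_K$ if $\lambda_2(p)<s$, such that
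\begin{equation}\label{eq:kkt}
\partial_iG_K=\mu p_i\ \text{ if }i\in I,\qquad \partial_iG_K\geq\mu\ \text{ if }p_i=1,\qquad \partial_iG_K\leq0\ \text{ if }p_i=0 .
\end{equation}
Moreover, for distinct $i,j\in I$,
\begin{equation}\label{eq:pair}
\PP(S^{ij}=K-1)\leq\mu,\quad\text{with equality if }p_i\neq p_j .
\end{equation}
For $p_i\neq p_j$ this follows from (\ref{eq:kkt}) and Lemma \ref{lem:id}(i). For $p_i=p_j$ the direction $e_i-e_j$ is tangent to all binding constraints. The second derivative of the Lagrangian in this direction is $2(\PP(S^{ij}=K-1)-\mu)$ by Lemma \ref{lem:id}(ii), and it must be nonpositive.

\medskip\noindent\emph{Step 4: the shape of $p$.} We show that if $\delta_K\geq0$ and $N>K$, then $K\geq2$, no coordinate equals $1$, and
\begin{equation}\label{eq:amax}
a:=\max_ip_i\leq\frac{K-1}{N-1}.
\end{equation}

Take distinct $i,j\in I$ and put $w_m=\PP(S^{ij}=m)$. By (\ref{eq:kkt}), Lemma \ref{lem:id}(i) and $\delta_K\geq0$,
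\[
\mu\leq\PP(S^i=K-1)=(1-p_j)w_{K-1}+p_jw_{K-2}.
\]
Together with (\ref{eq:pair}) this gives
\begin{equation}\label{eq:w}
w_{K-2}\geq\mu\geq w_{K-1}.
\end{equation}
In particular $K\geq2$. By (N), either $w_K<w_{K-1}$ or $w_K=0$. Hence $\PP(S^i=K)=(1-p_j)w_K+p_jw_{K-1}<\mu$. If some $p_l$ were $1$, then (\ref{eq:kkt}) would give $\partial_lG_K-\partial_iG_K\geq\mu(1-p_i)$. By Lemma \ref{lem:id}(i) this says that $\PP(S^i=K)=\PP(S^{il}=K-1)\geq\mu$. So no coordinate equals $1$, and $|I|=N$.

Now choose distinct $i,j\in I$ such that $p_i$ is the smallest nonzero coordinate and $p_j=a$. We claim that $p_l=a$ for every $l\in I\setminus\{i,j\}$. This is clear if $p_i=a$, so let $p_i<a$ and put $z_m=\PP(S^{ijl}=m)$. We have $z_{K-2}>0$ because $0\leq K-2\leq N-3$. If $z_{K-1}\geq z_{K-2}$, then (N) gives $z_{K-2}>z_{K-3}$, and so
\[
w_{K-1}-w_{K-2}=(1-p_l)(z_{K-1}-z_{K-2})+p_l(z_{K-2}-z_{K-3})>0,
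\]
contrary to (\ref{eq:w}). Hence $z_{K-2}>z_{K-1}$. By (\ref{eq:pair}),
\[
0\leq\PP(S^{ij}=K-1)-\PP(S^{il}=K-1)=(p_l-a)(z_{K-2}-z_{K-1}),
\]
which proves the claim. Thus $w_m=b(m;N-2,a)$, and (\ref{eq:amax}) follows from (\ref{eq:w}) and (\ref{eq:sign}).

\medskip\noindent\emph{Step 5: the case $\lambda_2(p)=s$.} Here $\Phi_K(p)>V$ means that $G_K(p)>\max\{A(s),B(s)\}$. So $\delta_K>0$ by (\ref{eq:low}), and $N>K$ by (\ref{eq:few}). Step 4 gives
\[
s\leq Na^2\leq\frac{N(K-1)^2}{(N-1)^2}\leq\frac{(K+1)(K-1)^2}{K^2}<K-1,
\]
a contradiction.

\medskip\noindent\emph{Step 6: the case $\lambda_2(p)<s$.} Here $\mu=\kappa_K$. Lemma \ref{lem:shape} applies, with $U$ the set of vectors that have the same sum as $p$ and satisfy $\lambda_2<s$. So the coordinates indexed by $I$ are equal.

We first check that $\delta_K\geq0$. If some $p_i=0$, then $-\delta_K=\partial_iG_K\leq0$ by (\ref{eq:kkt}). Otherwise $N=n>K$, so $|I|\geq2$, and some coordinate equals $1$ because $p$ is not constant. Lemma \ref{lem:shape} then gives $\lambda>K$, and (H) gives $\delta_K\geq0$.

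It follows that $\PP(S\geq K)>0$, so $N\geq K$. If $N=K$, then $G_K=F_K(\lambda)$, and the nonzero coordinates are equal, since otherwise averaging them would increase $\Phi_K$. They are less than $1$ because $s<K$. If $N>K$, then no coordinate equals $1$ by Step 4. In both cases the nonzero coordinates have a common value $a\in(0,1)$. Since $\delta_K\geq0$, Lemma \ref{lem:id}(iii) gives $\lambda=Na\geq K-1$.

If $N=K$, then $K-1\leq\lambda<K$, and (\ref{eq:kkt}) gives
\[
\mu a=\PP(Z_\lambda\geq K)>q_K(\lambda)=a\,q_{K-1}(\lambda)\geq a\,q_{K-1}(K)=a\kappa_K .
\]
If $N>K$, put $m=K-1\geq1$. Then $m/N\leq a\leq m/(N-1)$ by (\ref{eq:amax}). So (\ref{eq:pair}) and Lemma \ref{lem:num} give
\[
\mu\geq b(m;N-2,a)\geq b(m;N-2,m/N)>\kappa_K .
\]
Both cases contradict $\mu=\kappa_K$. This proves (\ref{eq:claim}) and the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mono}]
(i) We first reduce to the endpoint $x=k-1$. Regard $R_N$ as a function on $[0,k]$. Then $R_N(0)=R_N'(0)=0$ and
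\[
R_N''(x)=\frac{N-1}{N-k}\,b(k-1;N-2,x/N),\qquad
\frac{d}{dx}\log\frac{R_N''(x)}{R_{N+1}''(x)}=\frac{k+1-x}{(N-x)(N+1-x)}>0 .
\]
Let $f=R_N-R_{N+1}$. If $k=1$, then $R_N''(0)=R_{N+1}''(0)=1$, so $f''\geq0$ and $f\geq0$. If $k\geq2$, then $f''$ is negative on an initial part of $(0,k)$ and positive after it, where either part may be empty. Because $f'(0)=0$, the same holds for $f'$. Because $f(0)=0$, the inequality $f(k-1)\geq0$ then implies that $f\geq0$ on $[k-1,k]$.

So let $x=m:=k-1\geq1$. For $l\geq k$ put
\[
a_l(v)=\frac{m(l+v)}{l(l+1)},\qquad \sigma_l=\int_0^1v\,b(m;l-1,a_l(v))\,dv,\qquad \beta_l=b(m;l,m/l)=b(m;l-1,m/l).
\]
By (\ref{eq:series}) with $\lambda=m$,
\[
\E(Y_{N,m/N}-k)_+=G_k(u_k)-G_k(u_N)=m^2\sum_{l=k}^{N-1}\frac{\sigma_l}{l(l+1)} .
\]
The weights $1/(l(l+1))$ sum to $(N-k)/(kN)$. So $kR_N(m)/m^2$ is the weighted average of $\sigma_k,\ldots,\sigma_{N-1}$, and it is enough to show that $\sigma_l$ is nonincreasing. We prove that
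\begin{equation}\label{eq:inter}
\beta_{l+1}\leq2\sigma_l\leq\beta_l .
\end{equation}

The right inequality holds because $a_l(v)\leq m/l$ and $b(m;l-1,\cdot)$ increases on $[0,m/l]$. For the left inequality put $d=l+1-m\geq2$ and $y=m/(ld)<1/2$. By (\ref{eq:bin}),
\[
b(m;l-1,a_l(v))=\beta_{l+1}(1-y)g(v),\qquad g(v):=(1+v/l)^m(1-yv)^{d-2}.
\]
With $\alpha=(l-1)/(2l)$ and $\gamma=1-2y$, we have for $0\leq v\leq1$
\[
\frac{g'(v)}{g(v)}=\frac{2y(1-\alpha v)}{(1+v/l)(1-yv)}\geq\frac{2y}{1+\gamma v},
\]
because
\[
(1-\alpha v)(1+\gamma v)-(1+v/l)(1-yv)=(\alpha-y)v(1-v)
\quad\text{and}\quad
\alpha-y=\frac{(d-2)(l+1)}{2ld}\geq0 .
\]
Therefore
\[
-\frac{d}{dv}\big[(1-v)(1+\gamma v)g(v)\big]\leq\big[2y+2\gamma v-2y(1-v)\big]g(v)=2(1-y)v\,g(v).
\]
Integrating over $[0,1]$ gives $1\leq2(1-y)\int_0^1vg(v)\,dv=2\sigma_l/\beta_{l+1}$. This proves (\ref{eq:inter}) and part (i).

(ii) In part (i) take $N=k+i$ and $x=k-t$, and let $k\to\infty$. The number of failures $N-Y_{N,x/N}$ converges in law to $Z_{i+t}$, and $(Y_{N,x/N}-k)_+=(i-(N-Y_{N,x/N}))_+$ is bounded by $i$. Hence $R_{k+i}(k-t)/k\to H_i(i+t)/i$, and the monotonicity in $i$ passes to the limit.
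\end{proof}

\end{document}
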